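# A Short Proof of the Factored LP Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning algorithms for factored Markov decision processes (MDPs) lead to linear programs with one constraint for every state. The central theorem of Guestrin, Koller, Parr and Venkataraman (2003) says that these constraints can be replaced, with no loss, by a compact system modeled on variable elimination. This paper gives a short, self-contained proof of that theorem. We add up the tables of LP variables that are present after each elimination step, and observe that the compact system is exactly a chain of inequalities between consecutive sums. One direction of the theorem is then transitivity. The other holds because maximizing over a coordinate gives a function no new values. The proof needs no induction over linear programs, no intermediate non-linear system, and no prior correctness result for variable elimination. It covers every elimination order, and extends to the $-\infty$ indicators of approximate policy iteration and to the rule-based construction for context-specific structure.

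## 1. Introduction

A *factored MDP* describes its states by the values of $n$ variables, so the number of states is exponential in $n$. Approximating the value function by a weighted sum of basis functions (Schweitzer & Seidmann, 1985) leaves few unknowns in the linear programs used for planning. It does not reduce the number of constraints.

Guestrin, Koller, Parr and Venkataraman (2003) overcame this obstacle with the *factored LP*. Their construction imitates variable elimination, introducing a table of auxiliary LP variables wherever the numerical algorithm would compute a table of maxima. Their Theorem 4.4 states that the result is equivalent to the original constraints. Both of their planning algorithms rest on this theorem, and it is the one we prove here.

The theorem needs an argument because the auxiliary variables are only bounded from below. At a feasible point they need not equal the maxima that they stand for. The written proofs known to us deal with this by relating the linear constraints to non-linear ones that contain those maxima.

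We avoid this comparison. Let $F^{\mathbf w}$ be the function to be bounded by $\phi$, and let $S_t$ be the sum of the tables present after $t$ eliminations. The inequalities of the factored LP turn out to say
$$F^{\mathbf w}=S_0\le S_1\le\dots\le S_n\le\phi,$$
and nothing more. Both directions of the theorem can be read from this line.

Section 2 recalls the construction. Section 3 presents the chain, the theorem, and the extension to infinite entries. Section 4 treats context-specific structure. Section 5 compares the argument with earlier ones and credits its ingredients. Complete proofs are in Appendix A.

## 2. Factored Linear Programs

We first describe the constraints to be represented, and then the system that represents them.

### 2.1 Constraints Over the State Space

Let $X_1,\dots,X_n$ be variables with finite, non-empty domains. A *state* $\mathbf x$ assigns a value to each of them, and $\mathbf x[\mathbf Z]$ is its restriction to a subset $\mathbf Z$. A function with *scope* $\mathbf Z$ depends on $\mathbf x$ only through $\mathbf x[\mathbf Z]$. An inequality between functions is understood to hold at every state.

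We are given real functions $c_1,\dots,c_k$ and $b_1,\dots,b_m$, each with a specified scope. For weights $\mathbf w\in\mathbb R^k$, put
$$F^{\mathbf w}(\mathbf x)=\sum_i w_i\,c_i(\mathbf x)+\sum_j b_j(\mathbf x).$$
The constraint on $(\phi,\mathbf w)$ that we wish to express is
$$\phi\ \ge\ \max_{\mathbf x}F^{\mathbf w}(\mathbf x).\tag{1}$$
This is Equation (12) of Guestrin et al. (2003), with the sign of the target absorbed into the $b_j$. Approximate linear programming imposes one such constraint per action, with $\phi=0$. A max-norm projection imposes two, for $F^{\mathbf w}$ and $-F^{\mathbf w}$.

### 2.2 The Construction

Fix any elimination order, and number the variables so that it is $X_1,\dots,X_n$. A *table* $e$ consists of a scope and one real LP variable $u^e_{\mathbf z}$ for each assignment $\mathbf z$ to that scope. We write $u^e(\mathbf x)$ for the variable selected by $\mathbf x[\mathrm{Scope}[e]]$.

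**Definition 2.1** The *factored LP* (Guestrin et al., 2003, Figure 5) is built in three stages.

1. The set $\mathcal F_0$ contains one table $f$ for each summand $f^{\mathbf w}$ of $F^{\mathbf w}$, with the scope of that summand. Its variables are constrained by
$$u^f_{\mathbf z}=f^{\mathbf w}(\mathbf z)\qquad\text{for all }\mathbf z.\tag{2}$$

2. For $t=1,\dots,n$, let $\mathcal B_t$ be the set of tables in $\mathcal F_{t-1}$ whose scope contains $X_t$. Create a table $e_t$ with scope $\mathbf Z_t=\bigcup_{e\in\mathcal B_t}\mathrm{Scope}[e]\setminus\{X_t\}$, and set $\mathcal F_t=(\mathcal F_{t-1}\setminus\mathcal B_t)\cup\{e_t\}$. Require
$$u^{e_t}_{\mathbf z}\ \ge\ \sum_{e\in\mathcal B_t}u^e_{(\mathbf z,x_t)[\mathrm{Scope}[e]]}\qquad\text{for all }\mathbf z\in\mathrm{Dom}(\mathbf Z_t),\ x_t\in\mathrm{Dom}(X_t).\tag{3}$$

3. Each table in $\mathcal F_n$ has empty scope, and so a single variable $u^e$. Require
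$$\phi\ \ge\ \sum_{e\in\mathcal F_n}u^e.\tag{4}$$

An empty sum is zero. □

Step $t$ contributes $|\mathrm{Dom}(\mathbf Z_t\cup\{X_t\})|$ inequalities. The size of the system is thus governed by the largest scope created, rather than by the number of states.

## 3. The Factored LP as a Chain

Each inequality in (3) mentions only the tables involved in one step. Our idea is to add the untouched tables to both of its sides, so that its larger side becomes the smaller side of the next step.

### 3.1 Running Sums

**Definition 3.1** For any values of the LP variables, the *running sum* after step $t$ is
$$S_t(\mathbf x)=\sum_{e\in\mathcal F_t}u^e(\mathbf x).\qquad\square$$

These sums appear only in the analysis. They add nothing to the LP.

**Example 3.2** *Take three summands $f_1(X_1,X_2)$, $f_2(X_1,X_3)$ and $f_3(X_2,X_3)$. The construction creates $e_1(X_2,X_3)$, $e_2(X_3)$ and $e_3$, and imposes*
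$$u^{f_1}+u^{f_2}\le u^{e_1},\qquad u^{e_1}+u^{f_3}\le u^{e_2},\qquad u^{e_2}\le u^{e_3},\qquad u^{e_3}\le\phi.$$
*After $u^{f_3}$ is added to both sides of the first inequality, the four join up:*
$$\underbrace{u^{f_1}+u^{f_2}+u^{f_3}}_{S_0}\ \le\ \underbrace{u^{e_1}+u^{f_3}}_{S_1}\ \le\ \underbrace{u^{e_2}}_{S_2}\ \le\ \underbrace{u^{e_3}}_{S_3}\ \le\ \phi.\qquad\square$$

The same happens for every collection of scopes, and yields the theorem.

**Theorem 3.3** (Guestrin et al., 2003, Theorem 4.4) *For every elimination order and every $(\phi,\mathbf w)$, there are real values of the variables $u$ satisfying (2), (3) and (4) if and only if $(\phi,\mathbf w)$ satisfies (1).*

**Proof:** See Appendix A.1. □

The planning algorithms combine several constraints of the form (1). If each copy of the construction has its own auxiliary variables, the theorem applies to each copy separately. The combined LP then admits the same $(\phi,\mathbf w)$ as the explicit one, and so has the same optimal weights.

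### 3.2 Excluding States

Approximate policy iteration removes states from consideration by allowing entries of the $b_j$ to be $-\infty$. Such an entry cannot be placed in a real LP. Following Schäffeler and Abdulaziz (2024), we omit its equality (2), leaving the corresponding variable free. Call a state *admissible* if every $b_j$ is finite there.

**Corollary 3.4** *With these equalities omitted, $(\phi,\mathbf w)$ extends to a solution of the factored LP if and only if $\phi\ge F^{\mathbf w}(\mathbf x)$ for every admissible state $\mathbf x$.*

**Proof:** See Appendix A.2. □

## 4. Context-specific Structure

Guestrin et al. (2003, Section 8.5) also give a construction in which rules take the place of tables. They justify it by combining their theorem with the correctness of rule-based variable elimination (Zhang & Poole, 1999). Running sums give a direct proof.

A *context* $\mathbf c$ assigns values to some of the variables. Two contexts are *consistent* if some state agrees with both. The *rule* $\langle\mathbf c:u\rangle$ is the function equal to $u$ at states that agree with $\mathbf c$, and to $0$ elsewhere.

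The construction maintains a multiset of rules. Initially their values are LP variables, tied by equalities to $\mathbf w$ and to constants so that the rules sum to $F^{\mathbf w}$. It then makes moves of four kinds.

- **Complete.** Insert a rule with value $0$.
- **Split.** For a variable $Y$ not mentioned in $\mathbf c$, replace $\langle\mathbf c:u\rangle$ by the rules $\langle\mathbf c\wedge Y=y:u\rangle$, $y\in\mathrm{Dom}(Y)$.
- **Add.** Replace $\langle\mathbf c:u'\rangle$ and $\langle\mathbf c:u''\rangle$ by $\langle\mathbf c:u\rangle$, where $u$ is new, and require $u=u'+u''$.
- **Maximize.** Replace the rules $\langle\mathbf c\wedge Y=y:u_y\rangle$, $y\in\mathrm{Dom}(Y)$, by $\langle\mathbf c:u\rangle$, where $u$ is new, and require $u\ge u_y$ for all $y$. This move is allowed only when the rules that mention $Y$ have pairwise inconsistent contexts.

Once all contexts are empty, the construction requires $\phi$ to be at least the sum of the remaining rules.

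The *MaxOut* procedure of Guestrin et al. (2003, Figure 13) consists of such moves. Its first loop makes the rules that mention the current variable pairwise inconsistent. Its second loop only splits and maximizes, and both moves preserve that property.

**Theorem 4.1** (Guestrin et al., 2003, Corollary 8.14) *For any finite sequence of moves that ends with all contexts empty, $(\phi,\mathbf w)$ extends to a solution of the resulting constraints if and only if it satisfies (1).*

**Proof:** See Appendix A.3. □

The original description closes with an equality for $\phi$ instead of an inequality. This admits the same $(\phi,\mathbf w)$: the last maximization there produces a rule with empty context, whose variable can be raised until equality holds.

## 5. Related Work

The construction and all the statements above are due to earlier authors. Our contribution is the proof.

### 5.1 Earlier Proofs

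Guestrin et al. (2003, Appendix A.3) argue by induction on the number of state variables. In each step they isolate an inner maximum and bound it by new variables through a non-linear constraint. They then linearize that constraint by examining which inequalities can be binding, and substitute the new variables to obtain a smaller instance. The substitution must be justified in both directions, since the new variables may exceed the maximum they replace.

Pommerening, Helmert and Bonet (2017) use the same construction in classical planning, and organize its correctness in two layers. First, bucket elimination yields a system of equations with maxima, whose solution gives $\max_{\mathbf x}F^{\mathbf w}(\mathbf x)$. Second, their Theorem 3 shows that every solution of the linear relaxation dominates a solution of those equations. Their conference paper states the two layers without proof. Schäffeler and Abdulaziz (2024) verify the equivalence in Isabelle/HOL, including the treatment of infinite entries; our comparison does not extend to their proof scripts.

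The chain removes the need for two layers. An arbitrary feasible point is never compared with the tables of maxima, and the direction from the LP to (1) takes no intermediate maximum at all. The converse exhibits one feasible point and checks it against the same chain. Correctness of variable elimination is a by-product, because the constant $S_n$ at that point both bounds $F^{\mathbf w}$ and is one of its values. All that remains of the induction is the transitivity of $\le$ and of set inclusion.

### 5.2 Sources of the Ideas

The feasible point in the converse consists of the tables of non-serial dynamic programming (Bertelè & Brioschi, 1972; Dechter, 1999). Moving a maximum past terms that do not involve its variable is the basic step of that method. Replacing part of a sum by a pointwise upper bound is how mini-bucket bounds are justified (Dechter & Rish, 2003). Cancellation of auxiliary tables in a global sum is familiar from reparameterization and cost shifting (Werner, 2007; Ihler, Flerova, Dechter, & Otten, 2012). Martin, Rardin and Campbell (1990) give a general passage from dynamic programs to linear programs.

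We use no result from these works. We have not seen the factored LP theorem proved by rewriting its constraints as a chain, although so brief an argument may be known informally.

## 6. Conclusions

The inequalities of the factored LP say that a running sum never decreases and ends at or below $\phi$. This forces the original constraint. When the original constraint holds, each step can be carried out without giving the running sum a new value, and so the inequalities can be met. These two observations prove the theorem for tables and for rules, with no assumption on the scopes or on the elimination order.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.3

Fix $(\phi,\mathbf w)$ and give the initial variables the values forced by (2), so that $S_0=F^{\mathbf w}$. Step $t$ exchanges the tables of $\mathcal B_t$ for $e_t$. Hence
$$S_t-S_{t-1}=u^{e_t}-\sum_{e\in\mathcal B_t}u^e,$$
and (3) says exactly that $S_{t-1}\le S_t$. Thus (3) and (4) together are the chain
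$$F^{\mathbf w}=S_0\le S_1\le\dots\le S_n\le\phi,\tag{5}$$
which implies (1).

Conversely, assume (1). For $t=1,\dots,n$ in turn, set $u^{e_t}=\max_{x_t}\sum_{e\in\mathcal B_t}u^e$, a function with scope $\mathbf Z_t$. The other tables of $\mathcal F_{t-1}$ do not involve $X_t$, so
$$S_t=\max_{x_t}S_{t-1}.$$
Therefore $S_{t-1}\le S_t$, and every value of $S_t$ is a value of $S_{t-1}$. In particular $S_n$ is a value of $F^{\mathbf w}$, so it is at most $\phi$. This gives (5). □

### A.2 Proof of Corollary 3.4

Choosing values for the free variables amounts to replacing the $-\infty$ entries by real numbers. By Theorem 3.3, the LP is therefore solvable if and only if some such replacement makes $F^{\mathbf w}\le\phi$ at all states.

No replacement changes $F^{\mathbf w}$ at an admissible state, so the stated condition is necessary. Each of the finitely many other states selects at least one replaced entry. Taking all replacements sufficiently negative makes $F^{\mathbf w}\le\phi$ at those states, so the condition is also sufficient. □

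### A.3 Proof of Theorem 4.1

Let $N$ be the number of moves, and let $S_t$ be the sum of the rules after $t$ moves. The initial equalities give $S_0=F^{\mathbf w}$. Completing, splitting, and adding (under its equality) leave the sum unchanged.

A maximization changes the sum by $u-u_y$ at states that agree with $\mathbf c\wedge Y=y$, and changes nothing at states that disagree with $\mathbf c$. Its constraints therefore say that $S_{t-1}\le S_t$. Every solution thus satisfies $F^{\mathbf w}=S_0\le\dots\le S_N\le\phi$, which implies (1).

Conversely, assume (1). Assign the new variables in order, taking $u=u'+u''$ at each addition and $u=\max_y u_y$ at each maximization. This satisfies the constraints of every move.

Consider a maximization. Any rule that mentions $Y$ and is not being replaced is inconsistent with every context $\mathbf c\wedge Y=y$. It therefore vanishes at all states that agree with $\mathbf c$. At those states only the replaced rules depend on $Y$, so $S_t=\max_y S_{t-1}$ there. Elsewhere $S_t=S_{t-1}$.

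Thus no move gives the sum a new value. The constant $S_N$ is a value of $F^{\mathbf w}$, and the final constraint $S_N\le\phi$ holds. □
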